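\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,booktabs}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage{hyperref}

\newcommand{\heading}[1]{\vskip .3cm \noindent\textbf{#1}\hskip .4cm}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\w}{\omega}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CYC}{\textnormal{\textbf{[CYC]}}}
\newcommand{\FLC}{\textnormal{\textbf{[FLC]}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Common Knowledge from Private Messages:\\
The Power of a Partially Informed Mediator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
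A partially informed mediator sends correlated private messages to privately informed players, in a finite model with a common prior. We characterize the joint posteriors that it can make common knowledge with positive probability. They may include posteriors that none of its public signals can induce. The characterization replaces the mediator's partition by a finer one, its \emph{fold}. One mediator can generate, with positive probability, every profile of belief hierarchies that another can if and only if its fold refines the other's partition. Two mediators attain the same equilibrium outcomes in every finite game if and only if they share a second canonical partition, derived from the fold. We also characterize the joint posteriors that can be made mutual knowledge to every finite order. When this fails, the first order of failure is at most exponential in the number of states, and it can be exponential.
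\end{abstract}

\bigskip
\noindent\emph{JEL} classification numbers: C72, D82, D83.

\newpage

\section{Introduction}

Can a mediator make common knowledge something that it does not know itself? A public signal is equally likely at any two states that its sender cannot tell apart. \citet{LL} determine exactly how this restricts the joint posteriors of privately informed players, and they set private messages aside. This paper treats private messages. We find that part of the restriction disappears, and we identify the part that remains.

Throughout, the state space is finite and carries a strictly positive common prior. Every player has an information partition, and so does the mediator. The mediator commits to a rule that draws one message for each player, from finite sets, as a function of its own information. Messages may be correlated. Each player sees only her own, and the players send no reports.

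\heading{A joint venture and an auditor: motivating example.}
Two firms consider a venture that needs both of them. There are three states, with prior $(\frac1{10},\frac8{10},\frac1{10})$. If both firms join, their payoffs are $(1,1)$ in $\w_1$, $(-\frac14,1)$ in $\w_2$, and $(1,-10)$ in $\w_3$. Joining alone costs $1$, and staying out yields $0$. A firm learns the state only when it would gain at its partner's expense. An auditor knows whether interests conflict, but not in whose favor. The three partitions are\footnote{These partitions appear in a non-convexity example in \citet[Section 4]{LL}.}
\[
\PP_1=\{\{\w_1,\w_2\},\{\w_3\}\},\quad
\PP_2=\{\{\w_1,\w_3\},\{\w_2\}\},\quad
F=\{\{\w_1\},\{\w_2,\w_3\}\}.
\]

The auditor wants the venture to take place. If it knew the state, it would publicly recommend joining with likelihoods $(1,\frac12,\frac1{10})$. An uncertain firm would then just break even, and the venture would take place with probability $0.51$. The actual auditor must use the same public likelihood in $\w_2$ and $\w_3$. A public recommendation that both firms obey therefore has probability at most $0.19$.

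Now let the auditor toss two independent coins $z_2$ and $z_3$, which show ``join'' with probabilities $\frac12$ and $\frac1{10}$. It privately hands each firm one recommendation for each of the firm's information cells, as in Table~\ref{tab}.

\begin{table}[ht]
\centering
\caption{Private messages that imitate a fully informed announcement}\label{tab}
\smallskip
\begin{tabular}{ccccc}
\toprule
 & \multicolumn{2}{c}{Firm 1} & \multicolumn{2}{c}{Firm 2}\\
Auditor's cell & $\{\w_1,\w_2\}$ & $\{\w_3\}$ & $\{\w_1,\w_3\}$ & $\{\w_2\}$\\
\midrule
$\{\w_1\}$ & join & $z_3$ & join & $z_2$\\
$\{\w_2,\w_3\}$ & $z_2$ & $z_3$ & $z_3$ & $z_2$\\
\bottomrule
\end{tabular}
\end{table}

In every state the entries that apply to the two firms coincide. They are ``join'' in $\w_1$, $z_2$ in $\w_2$, and $z_3$ in $\w_3$. The entry that does not apply to a firm tells it nothing more about the state. The firms thus commonly know a recommendation with likelihoods $(1,\frac12,\frac1{10})$, and the auditor attains $0.51$. When interests conflict and the coins differ, the auditor does not know which recommendation it has made.

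\heading{The characterization.}
This device does not always work. We associate with the mediator's partition $F$ a finer partition $F^*$, its \emph{fold}, which does not depend on the prior and is computed by a simple merging procedure. A joint posterior with full support can be made common knowledge, with positive probability at every state, exactly when a \emph{public} mediator who knows $F^*$ can induce it. Theorem~\ref{th:main} gives the characterization for arbitrary supports.

The fold also governs what a mediator can do with arbitrary private messages. If $F^*$ refines a partition $G$, then $F$ can generate with positive probability every profile of belief hierarchies that $G$ can. It also secures a fixed fraction of the value of $G$ in every finite game, for every nonnegative objective, when the mediator selects the equilibrium. If $F^*$ does not refine $G$, there is a problem in which $G$ earns a positive amount and $F$ earns nothing (Theorem~\ref{th:compare}).

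Imitation with probability one is more demanding. It is governed by a partition $F^\circ$ that lies between $F$ and $F^*$. Two mediators attain the same equilibrium outcomes in all finite games if and only if $F^\circ=G^\circ$ (Theorem~\ref{th:equiv}). In particular, we determine which mediators attain all Bayes correlated equilibria of every game. Finally, Theorem~\ref{th:finite} replaces common knowledge by mutual knowledge of every finite order. The common-prior requirement then drops out, while the restriction due to the mediator's ignorance stays intact.

\heading{Related literature.}
The closest work is \citet{LL}, from which we take the partition model and the notion of a joint belief. It builds on the cycle tests for common priors of \citet{RN} and \citet{HS}. \citet{LLW} compare partially informed \emph{public} oracles and characterize their equivalence through information loops. With one player, public and private messages coincide, and Theorem~\ref{th:equiv} is a variant of their result. Testing a mediator with generic likelihoods along a loop also follows their approach. Our contribution is the case of several privately addressed players, where the fold appears.

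\citet{Gossner} and \citet{LRS} compare fixed information structures by the equilibria they support. We compare the whole sets of structures that two mediators can create. \citet{Forges} and \citet{BM16,BM19} study how attainable outcomes depend on what a mediator knows or can elicit, and \citet{ABST} characterize the feasible distributions of first-order beliefs when signals may depend on the state without restriction. \citet{LS} and \citet{KMY} show that a mediator who holds the players' private inputs or types can replace private messages by public ones. Our results go the other way: private messages can replace knowledge.

Several of our tools have precedents. The merging procedure is an instance of the graph folding of \citet{Stallings}. Guessing the players' information and discarding wrong guesses is familiar from local models of Bell experiments \citep{MP}. Forests govern a different problem of combining experiments in \citet{BFK}. Our finite-order constructions adapt the unraveling of \citet{Lipman} and the electronic mail game of \citet{Rubinstein}.

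\heading{The structure of the paper.}
Section~\ref{sec:prelim} sets up the model and defines the fold. Section~\ref{sec:main} characterizes implementable joint beliefs. Section~\ref{sec:compare} compares mediators. Section~\ref{sec:ext} turns to finite orders of knowledge and to information design, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

The players are $N=\{1,\dots,n\}$, the state space $\Omega$ is finite, and the common prior $\mu$ is strictly positive. Player $i$ has the partition $\PP_i$, and the mediator has the partition $F$. For a partition $X$, we write $X(\w)$ for the cell of a state $\w$, and $X(r)$ for the union of the cells that meet a set $r$. The coarsest common refinement of $X$ and $Y$ is $X\vee Y$, and their finest common coarsening is $X\wedge Y$. We often use the fact that a function that is constant on the cells of $X$ and on the cells of $Y$ is constant on the cells of $X\wedge Y$. The cells of $\bigwedge_i\PP_i$ are the \emph{common knowledge components} (CKCs) of \citet{Aumann}. The partition into singletons is denoted by $I$.

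\subsection{Private messages and knowledge}

An \emph{$F$-scheme} consists of finite message sets $S_1,\dots,S_n$ and a map $\tau:\Omega\to\Delta(\prod_iS_i)$ that is constant on the cells of $F$. Its marginal on $S_i$ is $\tau_i$. A \emph{point} is a pair $(\w,s)$ with $\tau(s\mid\w)>0$, and an \emph{event} is a set of points. At $(\w,s)$, player $i$ observes $\PP_i(\w)$ and $s_i$. Her \emph{information set} consists of the points at which she makes the same observation. Her posterior on $\Omega$ is proportional to $\mu(\cdot)\tau_i(s_i\mid\cdot)$ on $\PP_i(\w)$ and vanishes elsewhere.

This posterior is her belief of order $1$. Her belief of order $k+1$ is her conditional distribution over the state and the other players' beliefs of orders at most $k$. These beliefs together form her \emph{hierarchy}.

For an event $E$, let $K(E)$ be the set of points at which every player's information set is contained in $E$. Put $K^0(E)=E$, $K^{k+1}(E)=K(K^k(E))$, and $K^\infty(E)=\bigcap_kK^k(E)$. An event is \emph{self-evident} if $K(E)=E$. The event $K^\infty(E)$, that $E$ is common knowledge, is self-evident.

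\subsection{Joint beliefs and implementation}

A \emph{joint belief} $\beta$ consists of a nonempty set $\Omega_+\subseteq\Omega$ and, for every player $i$ and every $p\in\PP_i$ that meets $\Omega_+$, a distribution $\beta_{i,p}$ whose support is exactly $p\cap\Omega_+$.\footnote{\citet{LL} also require the players to agree on likelihood ratios. Here that requirement is part of \CYC\ below.} It has \emph{full support} if $\Omega_+=\Omega$. Given a scheme, let $A_\beta$ be the set of points $(\w,s)$ at which $\w\in\Omega_+$ and every player $i$ has the posterior $\beta_{i,\PP_i(\w)}$.

\begin{definition}\label{def:impl}
A joint belief $\beta$ is \emph{implementable} if there is an $F$-scheme under which, for every $\w\in\Omega_+$, some point $(\w,s)$ lies in $K^\infty(A_\beta)$. It is \emph{implementable to order $k$} if the same holds with $K^k(A_\beta)$.
\end{definition}

A joint belief lists each player's posterior state by state, so it also describes what players believe about one another. Common knowledge of $A_\beta$ ensures that they hold these higher-order beliefs as well.

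\begin{remark}
Definition~\ref{def:impl} lets different CKCs be served by different messages. \citet{LL} ask one signal to serve them all, which gives rise to their external consistency condition. Its absence here is due to the definition. When $\Omega_+=\Omega$ is a single CKC, as in the motivating example, the two definitions agree on public schemes, and any gain is due to privacy alone.
\end{remark}

\subsection{The fold of a partition}

Call a partition $D$ \emph{stable} if $(\PP_i\wedge D)\vee F$ refines $D$ for every $i$. The \emph{merging procedure} starts from $D=I$. As long as $D$ is not stable, it finds a player $i$ and two states in different cells of $D$ that share a cell of $F$ and a cell of $\PP_i\wedge D$, and it merges their two cells of $D$. It stops after fewer than $|\Omega|$ merges.

\begin{lemma}\label{lem:fold}
The merging procedure ends at the finest stable partition, denoted by $F^*$. This partition refines both $F$ and the partition into CKCs. With $\RR_i=\PP_i\wedge F^*$,
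\begin{equation}\label{eq:fold}
\RR_i\vee F=F^*\qquad\text{for every } i\in N.
\end{equation}
Moreover, if $F^*$ refines a partition $G$, then it refines $G^*$.
\end{lemma}

We call $F^*$ the \emph{fold} of $F$, and the cells of $\RR_i$ the \emph{regions} of player $i$. Every player knows her region. By Eq.~\eqref{eq:fold}, the region of any one player, together with the mediator's cell, identifies the cell of $F^*$. Given a joint belief, we write $F^*_+$ and $\RR_i^+$ for the partitions of $\Omega_+$ obtained in the same way after restricting $F$ and all the $\PP_i$ to $\Omega_+$.

In the motivating example $I$ is stable, so $F^*=I$. The next example shows that one merge can trigger another.

\begin{example}\label{ex}
Let $\PP_1=\{\{\w_1,\w_2\},\{\w_3\},\{\w_4\}\}$, $\PP_2=\{\{\w_1,\w_3\},\{\w_2,\w_4\}\}$, and $F=\{\{\w_1,\w_2\},\{\w_3,\w_4\}\}$. The procedure first merges $\w_1$ and $\w_2$, on account of player~1. This makes $\PP_2\wedge D$ trivial, so it then merges $\w_3$ and $\w_4$. Hence $F^*=F$, although both players distinguish $\w_3$ from $\w_4$.
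\end{example}

\section{Consistency conditions and main result}\label{sec:main}

\subsection{Cycle and fold consistency}

The first condition does not involve the mediator.

\begin{definition}
A joint belief satisfies \emph{cycle consistency} \CYC\ if there is $f:\Omega_+\to\mathbb{R}_{++}$ such that
\begin{equation}\label{eq:cyc}
\beta_{i,p}\ \text{ is proportional to }\ \mu f\ \text{ on } p\cap\Omega_+,
\end{equation}
for every $i$ and every $p\in\PP_i$ that meets $\Omega_+$.
\end{definition}

This says that $\beta$ has a common prior with support $\Omega_+$. Equivalently, posterior odds multiply to one around every cycle of states \citep{RN}. The second condition concerns one player at a time.

\begin{definition}
A joint belief satisfies \emph{fold consistency} \FLC\ if, for every $i$ and every $r\in\RR_i^+$, there is an $F$-measurable $g_{i,r}:\Omega\to\mathbb{R}_+$ such that $\beta_{i,p}$ is a positive multiple of $\mu g_{i,r}$ on $p$, for every $p\in\PP_i$ that meets $r$.
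\end{definition}

In words, a single message must be able to give player $i$ her prescribed posteriors throughout a region. This is a one-player instance of the problem solved by \citet{LL}. The other players matter only because they determine the regions. Together, the two conditions amount to measurability with respect to the fold and a condition on the support.

\begin{proposition}\label{prop:meas}
A joint belief satisfies \CYC\ and \FLC\ if and only if
\begin{enumerate}
\item[(a)] Eq.~\eqref{eq:cyc} holds for some $F^*_+$-measurable $f:\Omega_+\to\mathbb{R}_{++}$; and
\item[(b)] $\PP_i(r)\cap F(r)\subseteq\Omega_+$ for every $i$ and every $r\in\RR_i^+$.
\end{enumerate}
\end{proposition}

\subsection{Main characterization: commonly known posteriors}

\begin{theorem}[Implementable joint beliefs]\label{th:main}
A joint belief is implementable if and only if it satisfies \CYC\ and \FLC. In that case $|\PP_i|+1$ messages suffice for each player $i$. In particular, a joint belief with full support is implementable if and only if it is induced by a public signal whose likelihood is $F^*$-measurable.
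\end{theorem}

For sufficiency, the mediator guesses a cell of the fold inside its own cell. It tells each player only which of her regions contains the guess. By Eq.~\eqref{eq:fold}, either all players see that the guess is right or all see that it is wrong. In the first case no player has been told anything about the guess that she did not know, and she updates only through the probabilities with which guesses are made.

Necessity says that no other scheme does better. In Example~\ref{ex}, suppose that player~1 is at $\{\w_1,\w_2\}$ and is sure that player~2 holds her prescribed posterior. Messages have the same law at $\w_1$ and $\w_2$. Whatever player~2 has received must therefore produce her prescribed posterior in \emph{both} of her cells. This rules out $f=(1,1,1,2)$, although each of the posteriors it prescribes is feasible separately. The fold collects all deductions of this kind.

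\section{Comparison of mediators}\label{sec:compare}

We now allow arbitrary schemes, whose posteriors need not be commonly known. The prior and the players' partitions stay fixed. A \emph{game} $\Gamma$ specifies finite action sets and payoffs $u_i(a,\w)$. Let $O_F(\Gamma)$ be the set of distributions of $(a,\w)$ that arise in some Bayesian Nash equilibrium under some $F$-scheme. A \emph{problem} is a game together with an objective $v(a,\w)\ge0$. Its value for the mediator is
\[
U_F=\sup_{\nu\in O_F(\Gamma)}\mathbb{E}_\nu[v].
\]

\subsection{Imitation with positive probability}

Let $\kappa$ be the largest number of cells of $F^*$ contained in one cell of $F$.

\begin{theorem}\label{th:compare}
For any two partitions $F$ and $G$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $F^*$ refines $G$.
\item[(ii)] Every pair of a state and a profile of hierarchies that has positive probability under some $G$-scheme has positive probability under some $F$-scheme.
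\item[(iii)] $U_F\ge U_G/\kappa$ in every problem.
\item[(iv)] $U_F>0$ in every problem in which $U_G>0$.
\end{enumerate}
For every value of $\kappa$, there are a two-player environment satisfying \textnormal{(i)} and a problem in which $U_F=U_G/\kappa>0$.
\end{theorem}

Thus a mediator that lacks some information either loses a bounded factor at most, or loses everything in some problem. Taking $G=I$, a mediator can generate all the profiles of hierarchies that a fully informed one can exactly when $\PP_i\vee F=I$ for every $i$.

\subsection{Exact equivalence}

A wrong guess leaks information and changes the outcome. The auditor in the motivating example avoided this by acting on all guesses at once. We now determine how far that is possible. Say that $F$ and $G$ are \emph{equivalent} if $O_F(\Gamma)=O_G(\Gamma)$ for every game $\Gamma$.

For partitions $X,Y$ and a common refinement $D$, let $\Lambda(X,Y;D)$ be the following bipartite multigraph. The cells of $X$ form one side and the cells of $Y$ form the other. Each $d\in D$ is an edge, which joins the two cells that contain it. The connected components correspond to the cells of $X\wedge Y$. Two parallel edges count as a cycle, so a forest has none. By Eq.~\eqref{eq:fold}, the graph $\Lambda(\RR_i,F;F^*)$ has no parallel edges.

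\begin{definition}
Two cells of $F^*$ are \emph{tied} if, for some player $i$, they are the two edges at an $F$-vertex of a simple cycle of $\Lambda(\RR_i,F;F^*)$. The \emph{completion} $F^\circ$ is the finest coarsening of $F^*$ that keeps tied cells together.
\end{definition}

Tied cells lie in the same cell of $F$, so $F^\circ$ refines $F$. Two edges at a vertex $x$ lie on a common simple cycle exactly when their other endpoints remain connected after $x$ is deleted. Hence $F^\circ$, like $F^*$, can be computed in polynomial time and does not depend on the prior.

\begin{theorem}[Equivalence of mediators]\label{th:equiv}
Two partitions $F$ and $G$ are equivalent if and only if $F^\circ=G^\circ$. Moreover, $F^\circ$ is the finest partition equivalent to $F$.
\end{theorem}

The three partitions have distinct roles. The mediator knows $F$. It can act as if it knew $F^\circ$ with probability one, and as if it knew $F^*$ with probability $1/\kappa$.

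\section{Extensions and applications}\label{sec:ext}

\subsection{Finite orders of knowledge}

\citet{Lipman} shows that, apart from a condition on supports, the common prior assumption places no restriction on finitely many orders of belief. One might expect the mediator's ignorance to be equally invisible. The next result shows otherwise, and it separates the two conditions of Theorem~\ref{th:main}.

\begin{theorem}\label{th:finite}
For any joint belief $\beta$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\beta$ satisfies \FLC.
\item[(ii)] $\beta$ is implementable to every finite order.
\item[(iii)] $\beta$ is implementable to order $|\Omega|\,2^{|\Omega|}$.
\end{enumerate}
\end{theorem}

So a joint belief is implementable exactly when it satisfies \CYC\ and is implementable to every finite order. The exponential growth in (iii) cannot be avoided.

\begin{proposition}\label{prop:exp}
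For every $m\ge1$, there are a two-player environment with $4m+2$ states and a joint belief with full support that satisfies \CYC\ and is implementable to order $2^{m-1}-1$, but violates \FLC.
\end{proposition}

\subsection{The value of information to a designer}

The set $O_I(\Gamma)$ consists of the Bayes correlated equilibrium outcomes of $\Gamma$ \citep[Theorem 1]{BM16}. Optimizing over it presumes a designer who knows the state, including all that the players know. Theorem~\ref{th:equiv} tells when this presumption is harmless.

\begin{corollary}\label{cor:bce}
A mediator attains all Bayes correlated equilibrium outcomes of every game if and only if $\Lambda(\PP_i,F;I)$ is a forest for every player $i$.
\end{corollary}

This condition is checked player by player, and the same is true for any gain in information.

\begin{corollary}\label{cor:local}
Suppose that $G$ refines $F$. Then $F$ and $G$ are equivalent if and only if, for every $i$, they are equivalent in the environment whose only player is $i$.
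\end{corollary}

In other words, information that never helps in persuading any one of the players never helps in any game among them.

As an illustration, let two players have types in $\{0,\dots,L\}$, let the state be the pair of types, and let the mediator observe only their sum. Then $F^*=I$ and $\kappa=L+1$. For $L=1$ both graphs are paths, so the sum is as useful as the individual data in every game. For $L\ge2$ the graphs contain cycles and equivalence fails. The mediator can still generate every profile of hierarchies that a fully informed one can, and it keeps at least a fraction $1/(L+1)$ of the value.

These gains require some combinations of observations to be impossible. Suppose instead that $n\ge2$, that a state lists the observations of the mediator and the players, and that all combinations occur. Any two states in a cell of $F$ are then linked inside that cell through the players' cells, so $F^*=F$. In this case private messages implement no joint belief with full support beyond those that public signals induce.

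\section{Conclusion}\label{sec:concl}

Under private communication, a mediator's partition can understate its power. The fold determines which joint posteriors it can make commonly known and which other mediators it can imitate with positive probability. The completion classifies mediators up to equivalence in all finite games. We have not characterized the one-sided relation in which $O_F(\Gamma)\supseteq O_G(\Gamma)$ for all games, except when one partition refines the other. Our results on values also let the mediator select the equilibrium, and adversarial selection may lead to a different comparison.

\appendix

\section{Proofs}

When a function is constant on a set, we evaluate it at the set. When the probabilities that we specify for a scheme sum to less than one, the remainder goes to a null message sent to all players.

\subsection{The proof of Lemma~\ref{lem:fold}}

Let $D'$ be stable, and suppose that the current partition $D$ refines $D'$, as $I$ does. Then $(\PP_i\wedge D)\vee F$ refines $(\PP_i\wedge D')\vee F$, which refines $D'$. The two cells merged next therefore lie in one cell of $D'$. By induction, the final partition refines every stable partition, and it is itself stable.

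Both $F$ and the partition into CKCs are stable, so $F^*$ refines them. Since $F^*$ refines $\RR_i$ and $F$, it refines $\RR_i\vee F$. Stability gives the converse, and Eq.~\eqref{eq:fold} follows.

Finally, suppose that $F^*$ refines $G$, and put $D=F^*\vee G^*$. The partition $(\PP_i\wedge D)\vee F$ refines $(\PP_i\wedge F^*)\vee F=F^*$, and hence $G$. It also refines $\PP_i\wedge G^*$, so it refines $(\PP_i\wedge G^*)\vee G=G^*$. Thus $D$ is stable for $F$. Hence $F^*$ refines $D$, and therefore $G^*$. \qed

\subsection{The proof of Proposition~\ref{prop:meas}}

Assume \CYC\ with $f$, and \FLC\ with functions $g_{i,r}$. Each $g_{i,r}$ is positive on $r$, and hence on $F(r)$. If $\w\in\PP_i(r)\cap F(r)$, then $\beta_{i,\PP_i(\w)}(\w)>0$, which proves (b).

For (a), restrict all partitions to $\Omega_+$, and let $D$ be the partition according to the pair $(F^*_+(\w),f(\w))$. On a region $r\in\RR_i^+$, the ratio $f/g_{i,r}$ is constant on the cells of $\PP_i$ and on those of $D$. It is therefore constant on each cell of $\PP_i\wedge D$ in $r$, and every cell of $\PP_i\wedge D$ lies in a region. Take two states that share a cell of $\PP_i\wedge D$ and a cell of $F$. They have the same $f/g_{i,r}$ and the same $g_{i,r}$, hence the same $f$. By Eq.~\eqref{eq:fold}, they also share a cell of $F^*_+$. So $D$ is stable, $F^*_+$ refines $D$, and $f$ is $F^*_+$-measurable.

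Conversely, (a) contains \CYC. Define $g_{i,r}(\w)=f(r\cap F(\w))$ for $\w\in F(r)$, and $g_{i,r}(\w)=0$ otherwise. This is well defined because $r\cap F(\w)$ is a cell of $F^*_+$. If $p\in\PP_i$ meets $r$, then $g_{i,r}=f$ on $p\cap\Omega_+$, and $g_{i,r}=0$ on $p\setminus\Omega_+$ by (b). This gives \FLC. \qed

\subsection{The proof of Theorem~\ref{th:main}}

The following lemma is also used in the proofs of Theorems~\ref{th:compare} and~\ref{th:equiv}.

\begin{lemma}\label{lem:key}
Fix a joint belief $\beta$, an $F$-scheme $\tau$, and a self-evident event $E\subseteq A_\beta$. For $\w\in\Omega_+$, put
\[
E_\w=\{s:(\w,s)\in E\},\qquad M_i(\w)=\{s_i:s\in E_\w\},\qquad f(\w)=\tau(E_\w\mid\w).
\]
Then:
\begin{enumerate}
\item[(a)] $f$ is $F^*_+$-measurable;
\item[(b)] $M_i$ is constant on every $r\in\RR_i^+$;
\item[(c)] $f(\w)=\tau_i(M_i(\w)\mid\w)$, and $\mu f$ is a nonnegative multiple of $\beta_{i,p}$ on $p\cap\Omega_+$ for every $p\in\PP_i$ that meets $\Omega_+$.
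\end{enumerate}
\end{lemma}

\begin{proof}
Restrict all partitions to $\Omega_+$. Since $E$ is self-evident, for every $i$,
\begin{equation}\label{eq:section}
E_\w=\{s:\ \tau(s\mid\w)>0\ \text{ and }\ s_i\in M_i(\w)\}.
\end{equation}
Let $\w,\w'\in\Omega_+$ share a cell of $\PP_i$, and let $s\in E_\w$. At $(\w,s)$, player $i$ assigns positive probability to $\w'$. Her information set thus contains a point $(\w',s')$ with $s'_i=s_i$, and this point lies in $E$. Hence $M_i$ is constant on the cells of $\PP_i$.

Let $D$ be the partition according to the pair $(F(\w),E_\w)$. Then $M_i$ is constant on the cells of $D$, and so on those of $\PP_i\wedge D$. By Eq.~\eqref{eq:section}, $E_\w$ is determined by $F(\w)$ and $M_i(\w)$. It follows that $D$ is stable, so $F^*_+$ refines $D$. This gives (a) and (b). The formula in (c) follows from Eq.~\eqref{eq:section}. The rest of (c) holds because $M_i$ is constant on $p\cap\Omega_+$ and each of its messages induces $\beta_{i,p}$.
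\end{proof}

\heading{Part 1: Necessity.}
Let $\tau$ implement $\beta$, and apply Lemma~\ref{lem:key} to $E=K^\infty(A_\beta)$. Then $f>0$ on $\Omega_+$, so (c) gives \CYC. Given $r\in\RR_i^+$, use (b) to choose $s_i\in M_i(r)$. This message induces $\beta_{i,p}$ in every cell $p$ that meets $r$. So \FLC\ holds with $g_{i,r}=\tau_i(s_i\mid\cdot)$.

\heading{Part 2: Sufficiency.}
Take $f$ from Proposition~\ref{prop:meas}, and let $c>0$ be small. For $d\in F^*_+$, let $s(d)=(\RR_i^+(d))_{i\in N}$. At $x\in F$, the mediator sends $s(d)$ with probability $cf(d)$, for each $d\subseteq x$. Player $i$ has at most $|\PP_i|+1$ messages, including the null one. Put
\[
E=\{(\w,s(F^*_+(\w))):\w\in\Omega_+\}.
\]
Consider a point of $E$ at which player $i$ has the cell $p$ and the message $r$. Then $p\cap\Omega_+\subseteq r$. The message $r$ is sent only at states of $F(r)$, so by Proposition~\ref{prop:meas}(b) it is never sent in $p\setminus\Omega_+$. At $\w'\in p\cap\Omega_+$, Eq.~\eqref{eq:fold} shows that the only profile that is sent and contains this message is $s(F^*_+(\w'))$. Its probability is $cf(\w')$. Hence her posterior is $\beta_{i,p}$ and her information set lies in $E$. So $E$ is self-evident and contained in $A_\beta$, which gives $E\subseteq K^\infty(A_\beta)$.

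If $\Omega_+=\Omega$, condition (b) of Proposition~\ref{prop:meas} is vacuous. Condition (a) then says that a public signal with the $F^*$-measurable likelihood $cf$ induces $\beta$. \qed

\subsection{Games that test for common knowledge}

Every element of $O_F(\Gamma)$ arises from a \emph{pure} equilibrium under some $F$-scheme. Indeed, the mediator can append to $s_i$ one action for each cell of $\PP_i$, drawn independently according to player $i$'s strategy. Given $s_i$, these draws carry no information about the state or the other players' messages.

Let $h:\Omega\to\Delta(\{0,1\})$ be strictly positive. For $z\in\{0,1\}$, let $\beta^z$ be the joint belief with full support in which $\beta^z_{i,p}$ is proportional to $\mu(\cdot)h(z\mid\cdot)$ on $p$.

\begin{lemma}\label{lem:game}
There is a game $\Gamma_h$, in which every player has two distinguished actions $0$ and $1$, with the following properties.
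\begin{enumerate}
\item[(a)] If $z$ is drawn from $h(\cdot\mid\w)$ and sent to all players, it is an equilibrium for all to choose $z$.
\item[(b)] In every pure equilibrium under any scheme, the event $E^z$ that all players choose $z$ is self-evident and contained in $A_{\beta^z}$.
\end{enumerate}
\end{lemma}

\begin{proof}
An action is a pair $(z,b)$ with $z\in\{0,1\}$ and $b\in\{\mathrm{plain},\mathrm{hedge}\}\cup\Omega$. The distinguished action $z$ is $(z,\mathrm{plain})$. Let $\chi=1$ if some opponent of $i$ does not choose $(z,\mathrm{plain})$, and $\chi=0$ otherwise. With $p=\PP_i(\w)$, the payoff of player $i$ from $(z,b)$ is
\[
\log\beta^z_{i,p}(\w)-\chi+
\begin{cases}
0, & b=\mathrm{plain},\\
\chi/2, & b=\mathrm{hedge},\\
\varepsilon\bigl(\one_{\{\w=b\}}-\beta^z_{i,p}(b)\bigr), & b\in\Omega.
\end{cases}
\]
Here $\varepsilon>0$ is smaller than every nonzero Kullback--Leibler divergence of the form $\mathrm{KL}(\beta^z_{i,p}\,\|\,\beta^{1-z}_{i,p})$.

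For (a), suppose that $i$ holds the belief $\beta^z_{i,p}$ and all others choose $z$. All actions $(z,b)$ yield the same expected payoff. Switching to $(1-z,b)$ loses the divergence in the first term. The remaining terms gain at most $\varepsilon$ in expectation, and gain nothing if $\beta^0_{i,p}=\beta^1_{i,p}$. So no deviation is profitable.

For (b), consider a point of $E^z$ and a player $i$. Since $(z,\mathrm{hedge})$ is not profitable, she is certain that $\chi=0$. Her information set therefore lies in $E^z$. Since no $(z,b)$ with $b\in\Omega$ is profitable, her posterior is at most $\beta^z_{i,p}(b)$ at every $b$. It thus equals $\beta^z_{i,p}$.
\end{proof}

We write $M_i^z$ for the sets that Lemma~\ref{lem:key} associates with $E^z$. Call $h$ \emph{generic for $G$} if $h(1\mid\w)=t_{G(\w)}$, where the numbers $t_y\in(0,1)$, $y\in G$, are algebraically independent over the rationals. The polynomials $t_y$ and $1-t_y$ are irreducible and pairwise non-proportional. By unique factorization, the value of a product of numbers $h(z\mid y)$ then determines how often each pair $(z,y)$ occurs in it.

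\subsection{The proof of Theorem~\ref{th:compare}}

\heading{Part 1: (i) implies (ii) and (iii).}
Let $\tau$ be a $G$-scheme. By (i), it is constant on the cells of $F^*$. At $x\in F$, the mediator guesses each cell $d\subseteq x$ of $F^*$ with probability $1/\kappa$. It draws $s$ from $\tau(\cdot\mid d)$ and sends $(\RR_i(d),s_i)$ to player $i$.

Let $E$ be the event that $\w\in d$. By Eq.~\eqref{eq:fold}, for each $i$ this event holds exactly when $\RR_i(d)=\RR_i(\w)$, which player $i$ observes. So $E$ and its complement are self-evident. The map $(\w,s)\mapsto(\w,(\RR_i(\w),s_i)_{i\in N})$ is a bijection from the points of $\tau$ onto $E$. It preserves states and information sets and multiplies probabilities by $1/\kappa$. It therefore preserves hierarchies, which proves (ii).

Given an equilibrium under $\tau$, let the players follow it on $E$. On the complement, if nonempty, let them follow any equilibrium of the finite Bayesian game restricted to it. The result is an equilibrium, and (iii) follows from $v\ge0$. Clearly, (iii) implies (iv).

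\heading{Part 2: each of (ii) and (iv) implies (i).}
Suppose that $\w$ and $\w'$ share a cell of $F^*$ but not a cell of $G$. By Lemma~\ref{lem:fold}, they lie in one CKC, say $C$. Let $h(1\mid\cdot)$ equal $\frac23$ on $G(\w)$ and $\frac13$ elsewhere.

Take any $F$-scheme and any self-evident $E\subseteq A_{\beta^1}$. By Lemma~\ref{lem:key}(c), the ratio $f/h(1\mid\cdot)$ is constant on every cell of every player, and hence on $C$. By Lemma~\ref{lem:key}(a), $f(\w)=f(\w')$, so this constant is zero. Thus $E$ has no point whose state is in $C$.

Under the $G$-scheme that announces $z$ publicly, $K^\infty(A_{\beta^1})$ does have such a point. By induction on $k$, membership in $K^k(A_{\beta^1})$ depends only on the state and the beliefs of orders at most $k+1$. Hence (ii) fails. In $\Gamma_h$, let $v$ be the indicator that the state is in $C$ and all players choose $1$. Lemma~\ref{lem:game} gives $U_G>0=U_F$, so (iv) fails.

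\heading{Part 3: The factor is attained.}
Let $\Omega=\mathbb{Z}_\kappa\times\mathbb{Z}_\kappa$ with the uniform prior. Each player observes one coordinate, $F$ reveals their sum modulo $\kappa$, and $G=I$. Then $F^*=I$. Take $\Gamma_h$ with $h$ generic for $I$, and let $v$ be the indicator that both players choose the same distinguished action. Then $U_G=1$.

Consider a pure equilibrium under an $F$-scheme. Suppose that $s_1\in M_1^z(p)\cap M_1^{z'}(p')$ for distinct $p,p'\in\PP_1$. For distinct $x,x'\in F$ we would have
\[
\frac{h(z\mid p\cap x)}{h(z\mid p\cap x')}=\frac{\tau_1(s_1\mid x)}{\tau_1(s_1\mid x')}=\frac{h(z'\mid p'\cap x)}{h(z'\mid p'\cap x')},
\]
contrary to genericity. So each message of player~1 is compatible with $v=1$ in at most one of her cells. Her cell is uniformly distributed and independent of the mediator's cell, hence of her message. Thus $U_F\le1/\kappa$, and (iii) gives equality. \qed

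\subsection{The proof of Theorem~\ref{th:equiv}}

For a partition $H$ coarser than $F^*$, let $Z_i^H$ be the space of real vectors, indexed by the cells of $F^*$, whose entries sum to zero within every cell of $\RR_i$ and within every cell of $H$. This is the cycle space of $\Lambda(\RR_i,H;F^*)$. We use three standard facts about it. It is spanned by the alternating $\pm1$ vectors of simple cycles. A vector in it that is supported within a simple cycle is a multiple of that cycle's vector. Its dimension is the number of edges, minus the number of vertices, plus the number of components:
\begin{equation}\label{eq:dim}
\dim Z_i^H=|F^*|-|\RR_i|-|H|+|\PP_i\wedge H|,
\end{equation}
where we used $\RR_i\wedge H=\PP_i\wedge H$.

\heading{Step 1.}
\emph{If $F^\circ$ refines $H$ and $H$ refines $F$, then $T_i=\Lambda(\PP_i\wedge H,F;H)$ is a forest for every $i$.}

We have $Z_i^H\subseteq Z_i^F$ because $H$ refines $F$. In a simple cycle of $\Lambda(\RR_i,F;F^*)$, the two edges at each $F$-vertex are tied, so they lie in one cell of $H$. Hence $Z_i^F\subseteq Z_i^H$. Equating the dimensions in Eq.~\eqref{eq:dim} gives
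\[
|H|-|\PP_i\wedge H|-|F|+|\PP_i\wedge F|=0.
\]
The graph $T_i$ has $|H|$ edges, $|\PP_i\wedge H|+|F|$ vertices, and $|\PP_i\wedge F|$ components. It is therefore a forest.

\heading{Step 2.}
\emph{If $H$ refines $F$ and every $T_i$ is a forest, then $F$ and $H$ are equivalent.}

Every $F$-scheme is an $H$-scheme. For the converse, fix an $H$-scheme $\tau$ and an equilibrium under it. Put $\QQ_i=\PP_i\wedge H$. For $q\in\QQ_i$ and $x\in F$, let $y_i(q,x)\in H$ be the first edge on the path from $q$ to $x$ in $T_i$. If there is no such path, let it be a fixed edge at $q$, chosen independently of $x$.

At $x\in F$, the mediator draws independent profiles $s^y\sim\tau(\cdot\mid y)$, one for each cell $y\subseteq x$ of $H$. Player $i$ receives a list with one entry for each $q\in\QQ_i$. If an edge $y$ joins $q$ to $x$, the entry is $s^y_i$. There is at most one such edge. Otherwise the entry is a fresh independent draw from $\tau_i(\cdot\mid y_i(q,x))$. This is an $F$-scheme. Given $x$, the entries of player $i$'s list are independent, and entry $q$ has the law $\tau_i(\cdot\mid y_i(q,x))$ in both cases.

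At the state $\w$, player $i$ knows $q=\QQ_i(\w)$. Let her apply her original strategy to entry $q$. The entries used by the players form the profile $s^{H(\w)}$, whose law is $\tau(\cdot\mid\w)$. Given $\w$, her unused entries are independent of this profile.

Their law is also the same at all states of $q$. Indeed, at each such state the mediator's cell $x$ is adjacent to $q$. For $q'\ne q$ in the same tree, the path from $q'$ to $x$ starts with the same edge as the path from $q'$ to $q$. For $q'$ in another tree, $y_i(q',x)$ is the fixed edge. So the unused entries do not affect her belief about the state and the entries used by the others. The strategies thus form an equilibrium with the original outcome.

Steps 1 and 2 show that $F$ is equivalent to $F^\circ$. Hence $F^\circ=G^\circ$ implies that $F$ and $G$ are equivalent.

\heading{Step 3.}
\emph{If $F$ and $G$ are equivalent, then $F^*=G^*$ and $Z_i^F=Z_i^G$ for every $i$.}

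By Theorem~\ref{th:compare}, $F^*$ refines $G$ and $G^*$ refines $F$. Lemma~\ref{lem:fold} gives $F^*=G^*$, so the regions are also the same.

Let $h$ be generic for $G$. By equivalence and Lemma~\ref{lem:game}(a), there are an $F$-scheme $\tau$ and a pure equilibrium of $\Gamma_h$ in which all players choose $z$ with probability $h(z\mid\w)$ at every $\w$. The events $E^0$ and $E^1$ partition the set of points. Fix $i$ and $r\in\RR_i$. By Lemma~\ref{lem:key}, the sets $M_i^0(r)$ and $M_i^1(r)$ partition the support of $\tau_i(\cdot\mid\w)$ for every $\w\in r$, and
\begin{equation}\label{eq:mass}
\tau_i(M_i^z(r)\mid\w)=h(z\mid\w)\qquad\text{for every }\w\in r.
\end{equation}
For $s_i\in M_i^z(r)$, the ratio $\tau_i(s_i\mid\cdot)/h(z\mid\cdot)$ is constant on each cell of $\PP_i$ in $r$, by Lemma~\ref{lem:game}(b). It is also constant on each cell of $F^*$, because $F^*$ refines $F$ and $G$. It is therefore constant on $r$.

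Take a simple cycle $r_1,x_1,\dots,r_m,x_m$ of $\Lambda(\RR_i,F;F^*)$, with indices modulo $m$. Its edges are $d_k=r_k\cap x_k$ and $e_k=r_{k+1}\cap x_k$. All the laws $\tau_i(\cdot\mid x_k)$ have the same support. For $s_i$ in that support, define $z_k$ by $s_i\in M_i^{z_k}(r_k)$. Then
\[
1=\prod_{k=1}^m\frac{\tau_i(s_i\mid x_k)}{\tau_i(s_i\mid x_{k-1})}=\prod_{k=1}^m\frac{h(z_k\mid d_k)}{h(z_k\mid e_{k-1})}.
\]
By genericity, each pair $(z,y)$ with $y\in G$ occurs equally often in the numerator and the denominator. This means that
\begin{equation}\label{eq:parts}
\sum_{k:\,z_k=z}(\one_{d_k}-\one_{e_{k-1}})\in Z_i^G\qquad\text{for } z=0,1.
\end{equation}
The sum of these two vectors is the vector of the cycle. Hence $Z_i^F\subseteq Z_i^G$, and symmetry gives equality.

\heading{Step 4.}
\emph{If $F$ and $G$ are equivalent, then $F^\circ=G^\circ$.}

Keep the cycle of Step 3. The two vectors in Eq.~\eqref{eq:parts} belong to $Z_i^F$ and are supported within a simple cycle. Each is thus zero or the whole cycle vector, so $z_1=\dots=z_m$. This holds for every $s_i$ in the common support, and therefore $M_i^1(r_k)=M_i^1(r_{k+1})$. By Eq.~\eqref{eq:mass},
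\[
h(1\mid d_k)=\tau_i(M_i^1(r_k)\mid x_k)=\tau_i(M_i^1(r_{k+1})\mid x_k)=h(1\mid e_k).
\]
So $d_k$ and $e_k$ lie in one cell $y_k$ of $G$.

The cells $y_k$ are distinct. If $y_k=y_l$ with $1\le k<l\le m$, then $\sum_{j=k+1}^{l}(\one_{d_j}-\one_{e_{j-1}})$ would be a nonzero vector of $Z_i^G=Z_i^F$ supported on a proper part of the cycle. Hence $r_1,y_1,\dots,r_m,y_m$ is a simple cycle of $\Lambda(\RR_i,G;G^*)$, in which $d_k$ and $e_k$ meet at $y_k$. Every tie for $F$ is thus a tie for $G$. By symmetry, $F^\circ=G^\circ$.

Finally, if $G$ is equivalent to $F$, then $F^\circ=G^\circ$ refines $G$. So $F^\circ$ is the finest partition equivalent to $F$. \qed

\subsection{The proof of Theorem~\ref{th:finite}}

It is clear that (ii) implies (iii).

\heading{Part 1: (i) implies (ii).}
Fix $k$. Form the bipartite graph that joins each $d\in F^*_+$ to the $n$ pairs $(i,\RR_i^+(d))$. For each $d_0\in F^*_+$, take the tree of non-backtracking walks that start at $d_0$, and say that a walk lies \emph{over} its last vertex. Consider the disjoint union of these trees. Call a node over some $d$ a \emph{scenario}, and a node over some $(i,r)$ a \emph{message} of player $i$. A scenario has one neighboring message for each player, and these form its profile. A message over $(i,r)$ has one neighbor over each cell of $F^*_+$ in $r$, that is, one for each cell of $F$ that meets $r$.

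Keep the scenarios of depth at most $2k+2$ and their neighbors. Working outward from the roots, choose positive weights $w$ on the nodes such that
\[
w(u)=w(e)\,g_{i,r}(d)
\]
whenever a scenario $u$ over $d$ is adjacent to a message $e$ over $(i,r)$. This is possible because the graph is a forest and $g_{i,r}$ is positive on $r$. At $x\in F$, the mediator sends the profile of each scenario $u$ over a cell $d\subseteq x$ with probability $cw(u)$, where $c>0$ is small.

Say that $(\w,s)$ is \emph{attached} to $u$ if $u$ lies over $F^*_+(\w)$ and $s$ is its profile. Take a point attached to a scenario of depth at most $2k$. Let player $i$ have the cell $p$ and the message $e$ over $(i,r)$. All neighbors of $e$ were kept. So $\tau_i(e\mid\cdot)$ equals $cw(e)g_{i,r}$ on $F(r)$ and vanishes elsewhere. Since $p\cap\Omega_+\subseteq r$ and $g_{i,r}=0$ on $p\setminus\Omega_+$, her posterior is $\beta_{i,p}$. Moreover, every point in her information set is attached to a neighbor of $e$, whose depth exceeds that of the original scenario by at most $2$.

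By induction on $j\le k$, points attached to scenarios of depth at most $2(k-j)$ lie in $K^j(A_\beta)$. Every state of $\Omega_+$ has a point attached to a root, so $\beta$ is implementable to order $k$.

\heading{Part 2: (iii) implies (i).}
Fix a scheme that implements $\beta$ to order $|\Omega|2^{|\Omega|}$. For $\w\in\Omega_+$, let
\[
E^{(j)}_\w=\{s:(\w,s)\in K^j(A_\beta)\},\qquad M_i^{(j)}(\w)=\{s_i:s\in E^{(j)}_\w\}.
\]
These sets decrease in $j$. For $\w,\w'\in\Omega_+$ and $j\ge0$, we have two facts.
\begin{enumerate}
\item[(a)] If $\w'\in\PP_i(\w)$, then $M_i^{(j+1)}(\w)\subseteq M_i^{(j)}(\w')$. Indeed, at a point $(\w,s)$ of $K^{j+1}(A_\beta)$, player $i$ considers $\w'$ possible, and her information set lies in $K^j(A_\beta)$.
\item[(b)] If $\w'\in F(\w)$, $s\in E^{(0)}_\w$, and $s_i\in M_i^{(j+1)}(\w')$, then $s\in E^{(j)}_{\w'}$. Indeed, $(\w',s)$ is a point, and it shares an information set of player $i$ with a point of $K^{j+1}(A_\beta)$.
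\end{enumerate}

Run the merging procedure on $\Omega_+$. We assign to each cell $d$ of the current partition $D$ an integer $\lambda(d)\ge0$ such that
\begin{equation}\label{eq:lag}
E^{(j+\lambda(d))}_\w\subseteq E^{(j)}_{\w'}\qquad\text{for all }\w,\w'\in d\text{ and } j\ge0.
\end{equation}
Singletons receive $\lambda=0$. Put $\Phi=\sum_{d\in D}(\lambda(d)+1)$.

Two states $\w,\w'$ in one cell of $\PP_i\wedge D$ are linked by a sequence of distinct cells of $D$ in which successive cells meet a common cell of $\PP_i$. Applying Eq.~\eqref{eq:lag} inside these cells and fact (a) between them gives
\begin{equation}\label{eq:transport}
M_i^{(j+\Phi-1)}(\w)\subseteq M_i^{(j)}(\w')\qquad\text{for all } j\ge0.
\end{equation}
When two cells are merged, their union lies in one cell of $F$ and in one cell of $\PP_i\wedge D$, for some $i$. By Eq.~\eqref{eq:transport} and fact (b), the union satisfies Eq.~\eqref{eq:lag} with $\lambda=\Phi$. So each merge at most doubles $\Phi$, and at the end $\Phi\le|\Omega|2^{|\Omega|}$.

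Now let $r\in\RR_i^+$ and $\w\in r$. By assumption, there is $s_i\in M_i^{(\Phi-1)}(\w)$. Eq.~\eqref{eq:transport}, for the final partition, gives $s_i\in M_i^{(0)}(\w')$ for every $\w'\in r$. Hence \FLC\ holds with $g_{i,r}=\tau_i(s_i\mid\cdot)$. \qed

\subsection{The proof of Proposition~\ref{prop:exp}}

The states are the edges of a graph whose vertices $a_j,b_j,c_j$ are arranged in levels $j$. The cells of $F$ are
\[
X_j=\{a_ja_{j+1},\ b_jc_{j+1}\}\quad(0\le j\le m),\qquad
Y_j=\{a_jc_{j+1},\ b_jb_{j+1}\}\quad(0\le j<m).
\]
There are $4m+2$ states, and the prior is uniform. The edges at a vertex form a cell of player~1 if its level is even, and of player~2 if it is odd. The one exception is that the cells at $a_0$ and $b_0$ are united. There is a single CKC. Let $\beta$ be given by Eq.~\eqref{eq:cyc}, with $f=2$ at $b_mc_{m+1}$ and $f=1$ elsewhere.

The sets $X_0$ and $Y_0$ lie in the united cell, so they are cells of $F^*$. Suppose that $X_{j-1}$ and $Y_{j-1}$ are cells of $F^*$, where $1\le j\le m$. The first links the cells at $a_j$ and $c_j$, and the second links those at $c_j$ and $b_j$. These three cells thus lie in one region. That region contains $X_j$ and, if $j<m$, also $Y_j$, so these are cells of $F^*$ as well. By induction, $X_m\in F^*$. The function in Eq.~\eqref{eq:cyc} is unique up to scale and is not constant on $X_m$. By Proposition~\ref{prop:meas}, \FLC\ fails.

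Give the vertices the heights $\psi(a_j)=0$, $\psi(b_j)=2^j$, and $\psi(c_j)=2^{j-1}$. Going up one level along either edge of a cell of $F$ adds the same amount $\theta$ to the height: $\theta=0$ for $X_j$, and $\theta=2^j$ for $Y_j$. The mediator draws an integer $t$ with $|t|\le2^{m+1}$. Each value has the same small probability $\varepsilon$, except that at $X_m$ the values $t<-2^{m-1}$ have probability $2\varepsilon$. It sends $t$ to the player who owns the lower level and $t-\theta$ to the other player. At a point with these messages, put
\[
\xi=t+\psi(\text{lower endpoint})=(t-\theta)+\psi(\text{upper endpoint}).
\]

Consider a point with $|\xi|<2^{m-1}$. A player whose cell is at a vertex of positive level knows $\xi$, which is her message plus the height of that vertex. At each edge of her cell, her message arises from the single draw $t=\xi-\psi(\text{lower endpoint})$, which is within the range. This draw has probability $\varepsilon f$: at $a_ma_{m+1}$ it is $\xi>-2^{m-1}$, at $b_mc_{m+1}$ it is $\xi-2^m<-2^{m-1}$, and elsewhere all draws have probability $\varepsilon$. In the united cell, the message $t$ has probability $\varepsilon=\varepsilon f$ at all four edges, and $\xi\in\{t,t+1\}$.

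So every point with $|\xi|<2^{m-1}$ lies in $A_\beta$, and $\xi$ varies by at most $1$ on each information set through it. By induction, points with $|\xi|<2^{m-1}-k$ lie in $K^k(A_\beta)$. Every state has a point with $\xi=0$, so $\beta$ is implementable to order $2^{m-1}-1$. \qed

\subsection{The proofs of Corollaries~\ref{cor:bce} and~\ref{cor:local}}

Since $I^\circ=I$, Theorem~\ref{th:equiv} shows that $F$ is equivalent to $I$ exactly when $F^*=I$ and there are no ties. The first condition says that $I$ is stable, that is, that no graph $\Lambda(\PP_i,F;I)$ has parallel edges. In that case $\RR_i=\PP_i$, and the second condition says that these graphs have no longer cycles either. This proves Corollary~\ref{cor:bce}.

For Corollary~\ref{cor:local}, a one-player game is a game in which all other players have a single action, so equivalence passes to each one-player environment. Conversely, suppose that $F$ and $G$ are equivalent in the environment of player $i$ alone. By Theorem~\ref{th:equiv}, the completion of $F$ in that environment refines $G$. Step~1 of its proof shows that $\Lambda(\PP_i\wedge G,F;G)$ is a forest. If this holds for every $i$, Step~2 shows that $F$ and $G$ are equivalent in the $n$-player environment. \qed

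\end{document}
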